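# Duplicating Training Examples Can Make Kernel Gradient Flow Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Can repeating some training examples change the *rate* at which a fixed optimizer generalizes on the original distribution? We prove that it can. We study early-stopped kernel gradient flow with squared loss, uniform inputs on the $d$-dimensional torus, and Gaussian noise. The kernel is translation invariant, with a regular spectrum decaying at order $\nu>d$. This covers the tangent kernel of fully connected ReLU networks of any depth with sine–cosine inputs. Targets are bounded and lie in a Besov ball $B^s_{p,\infty}$ with $p<2$ and $d(1/p-1/2)\le s\le\nu$, where ordinary training is polynomially suboptimal.

We show that (i) upsampling examples according to their learning time, and restarting once, attains the minimax rate up to logarithms. (ii) If multiplicities are at most $k$ and are chosen with held-out labels, upsampling is worth $k^{d/\nu}$ times more data until that rate is reached, and this is sharp up to logarithms. (iii) If the choice may use the training labels and $s\ge d/p$, then duplicating each example *at most once* already attains the minimax rate up to logarithms.

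## 1 Introduction

The training data is often easier to change than the model or the optimizer. Nguyen et al. [1] asked whether changing only its distribution can improve in-distribution generalization. Their method, USEFUL, trains briefly, duplicates the examples that are being learned slowly, and restarts. Its guiding idea is that learning at a more uniform speed counteracts simplicity bias, so that gradient descent behaves like a better optimizer.

The theory in [1] compares the early growth of two features and does not bound the test error. It leaves open how large the benefit can be. Since duplication adds no information, one might expect at most a constant factor.

In this work, we answer the question in the kernel regime, where simplicity bias has a well-known cost. Gradient flow learns smooth structure first. By the time it resolves an edge in one region, it has fitted noise everywhere else. Its error on spatially inhomogeneous targets therefore has the wrong exponent. This gap is a standard argument for the advantage of deep networks over kernels [7, 8].

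We show that upsampling closes the gap, up to logarithms, without changing the kernel, the labels or the optimizer. Our results assume uniform inputs on a torus, squared loss, Gaussian noise of known variance, and bounded Besov targets in the range stated in the abstract.

First, we upsample each example in proportion to a learning time measured in one pilot run, and prove that the retrained model is nearly minimax optimal. Next, we determine the best rate for every bound $k$ on the multiplicities, among rules that use held-out labels. Such rules need polynomially large $k$ to change the exponent. Finally, we show that the factor $k=2$ used in [1] is enough when the rule sees the training labels. Gradient flow can then match any given estimator up to logarithms and an explicit remainder. When $s\ge d/p$, this remainder is no larger than the minimax rate.

## 2 Related Works

**Upsampling slow examples.** Follow-ups to [1] treat targeted synthetic augmentation [2] and language models [3]. Importance weights are known to have little effect once a model interpolates [4, 5]. We consider early stopping, where they matter.

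**Local adaptivity.** Linear estimators are suboptimal on Besov balls with $p<2$, whereas wavelet shrinkage is optimal [6]. Suitably constrained or regularized deep networks are nearly optimal as well [7, 8]. Our learning time borrows Lepski's idea of comparing estimates across scales [9].

The closest work is by Davies and Meise [10], who increase the data weights of a smoothing spline wherever its residuals are significant. Their convergence analysis concerns Sobolev targets and a modified procedure that can fall back on equal weights. Hotz et al. [11] apply a related rule to images without proving optimality. They also list iterative methods among those whose regularization parameter cannot be localized. Our first theorem shows that upsampling can play the role of a local stopping time.

**Choosing weights to steer an estimator.** Our factor-two rule is related to survey calibration [12], data tilting [13], and teaching by subset selection [14]. The teacher in [14] knows the truth, whereas ours is computed from the sample. We use Lueker's subset-sum argument [15] and vertex rounding as in [16]. Our local energy estimate follows the pattern of interior estimates for finite elements [17].

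**Distinction from existing settings.**

(1) *Data mixing.* Drawing fresh examples from a shifted mixture can improve learning curves [18]. We can only repeat examples from a given i.i.d. sample.

(2) *Data pruning.* Pruning can improve the error as a function of the number of retained examples [19]. We count all examples and discard none.

## 3 Theoretical Analysis: Upsampling Changes the Rate of Generalization

### 3.1 Theoretical Settings

**Notation.** Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with sup-distance $|x-x'|$. We write $\|\cdot\|$ for the $L^2(\mathbb T^d)$ norm. Constants in $\lesssim$ and $\asymp$ depend on the kernel and the function class, but not on $n$ or $k$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $L=\log n$. We assume that $n$ is sufficiently large.

**Data distribution.** We observe $n$ independent pairs with $x_i$ uniform on $\mathbb T^d$ and $y_i=f(x_i)+\xi_i$, where the $\xi_i\sim\mathcal N(0,1)$ are independent of the inputs. The in-distribution excess test loss of a predictor $u$ is $\|u-f\|^2$.

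Let $\bigcup_{j\ge0}\Psi_j$ be the periodized Meyer wavelet basis [23], with the constant function placed in $\Psi_0$. Write $c_\psi=\int f\psi$.

**Definition 3.1 (Targets).** Fix $R,s>0$ and $0<p\le2$ with $d(1/p-1/2)\le s\le\nu$, where $\nu$ is the kernel order below. The class $\mathcal F^s_p$ consists of all $f$ with $|f|\le1$ and
$$\Big(2^{-jd}\sum_{\psi\in\Psi_j}|c_\psi|^p\Big)^{1/p}\le R\,2^{-j(s+d/2)}\qquad(j\ge0).$$
We set $s'=\max\{sp/2,\ s+d/2-d/p\}$. Thus $s'\le s$, with equality only for $p=2$.

This class contains a Hölder ball of order $s$. Hence every estimator has worst-case risk $\gtrsim n^{-2s/(2s+d)}$ [22].

**Assumption 3.2 (Kernel).** The kernel is $K(x-x')$. The Fourier coefficients $\kappa(\omega)$ of $K$ extend to a smooth even function on $\mathbb R^d$ such that, for some $\nu>d$ and every multi-index $\beta$,
$$\kappa(\omega)\asymp(1+|\omega|)^{-\nu},\qquad|\partial^\beta\kappa(\omega)|\le C_\beta(1+|\omega|)^{-\nu-|\beta|}.$$

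**Proposition 3.3 (ReLU networks).** *Encode $x$ as $(1,\cos2\pi x^{(1)},\sin2\pi x^{(1)},\dots,\cos2\pi x^{(d)},\sin2\pi x^{(d)})/\sqrt{d+1}$. The neural tangent kernel of a bias-free fully connected ReLU network, with any positive number of hidden layers, satisfies Assumption 3.2 with $\nu=d+1$.*

### 3.2 Empirical Risk Minimization on Upsampled Data

If example $i$ appears $m_i$ times, gradient flow on the squared loss is
$$\frac{du_t}{dt}=\frac1n\sum_{i=1}^nm_i\big(y_i-u_t(x_i)\big)K(\cdot-x_i),\qquad u_0=0.\tag{1}$$
These are the dynamics of an infinitely wide network with zero initial output [20]. Dividing by $\sum_i m_i$ instead of $n$ would only rescale time.

### 3.3 Comparing Ordinary and Upsampled Training

All results are in the setting of Section 3.1. The algorithms are defined in Section 4, and the proofs are in Appendix A.

**Theorem 3.4 (Uniform learning is nearly optimal).** *The output $u$ of Algorithm 1 with levels $J_0\le J_1$ satisfies*
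$$\sup_{f\in\mathcal F^s_p}\mathbb E\|u-f\|^2=\tilde O\Big(n^{-\frac{2s}{2s+d}}+\frac{2^{dJ_0}}n+2^{-2s'J_1}\Big).$$
*With the default levels, which do not depend on $s,p,R$, the risk is $\tilde O(n^{-2s/(2s+d)})$. Both claims also hold if the pilot run uses an independent sample of size $n$.*

The multiplicities here can be polynomial in $n$. To see whether this is needed, call a rule *held-out* if it chooses the multiplicities and the stopping time from the training inputs and an independent labeled sample of size $n$, without seeing the training labels.

**Theorem 3.5 (The value of an upsampling factor).** *Uniformly over integers $k\ge1$, with the infimum over held-out rules having $1\le m_i\le k$,*
$$\inf\ \sup_{f\in\mathcal F^s_p}\mathbb E\|u-f\|^2=\tilde\Theta\Big(n^{-\frac{2s}{2s+d}}+\big(nk^{d/\nu}\big)^{-\frac{2s'}{2s'+d}}\Big).$$
*Ordinary training has worst-case risk $\gtrsim n^{-2s'/(2s'+d)}$, even with the best deterministic stopping time for each $f$.*

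**Discussion.** In the worst case, held-out upsampling acts like multiplying the sample size by $k^{d/\nu}$. A constant factor cannot improve the exponent. This barrier disappears when the examples are selected using their own labels.

**Theorem 3.6 (One duplication can match another estimator).** *Suppose $|f|\le1$ and $\sum_{\psi\in\Psi_j}c_\psi^2\lesssim2^{-\alpha j}$ for some $0<\alpha\le d$. Let $\hat f$ be any estimator computed from the training sample. Given $\hat f$ and $\alpha$, Algorithm 2 uses multiplicities in $\{1,2\}$ and a deterministic stopping time, and*
$$\mathbb E\|u-f\|^2=\tilde O\Big(\mathbb E\|\hat f-f\|^2+n^{-\frac{2\nu\alpha}{d(2\nu+\alpha)}}\Big).$$

**Corollary 3.7 (A factor of two is enough).** *Take $\hat f$ from Algorithm 1 with the default levels, and take $\alpha=d$. Then Algorithm 2 has risk $\tilde O(n^{-2s/(2s+d)})$ on every class $\mathcal F^s_p$ with $s\ge d/p$. On the remaining classes with $p<2$, the choice $\alpha=sp$ still gives a strictly better exponent than ordinary training.*

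**Remark.** Theorem 3.6 does not improve on $\hat f$. It shows that the performance of a better learner can be transferred to plain gradient flow through the choice of a subset to duplicate.

For ReLU networks, the results give risks $n^{-a}$, up to logarithms, with the following exponents $a$.

| $(d,s,p)$ | Examples of targets | Ordinary | Algorithm 2 | Algorithm 1 and minimax |
|---|---|---|---|---|
| $(1,1,1)$ | bounded variation | $1/2$ | $2/3$ | $2/3$ |
| $(1,2,1/2)$ | piecewise $C^2$ with jumps | $1/2$ | $4/5$ | $4/5$ |
| $(2,1,1)$ | images of bounded variation | $1/3$ | at least $3/7$ | $1/2$ |

## 4 Method: Two Ways to Upsample

### Algorithm 1: upsampling by learning time

Let $B$ be the power of two in $[L^3,2L^3)$, and put
$$t_j=2^{\nu j},\qquad r_j=B2^{-j},\qquad N=\nu+d/2,\qquad\lambda=L^2B^{d/2}/\sqrt n.$$
A *cell of level $j$* is a dyadic cube of side $r_j$. Define $j_0$ by $r_{j_0}=1/16$, and let
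$$J_{\min}=\Big\lceil\frac{\log_2n}{2\nu+d}\Big\rceil,\qquad J_{\max}=\Big\lfloor\frac{\log_2(n/L^2)}d\Big\rfloor.$$
The algorithm takes integers $J_{\min}\le J_0\le J_1\le J_{\max}$. The defaults are $J_0=J_{\min}$ and $J_1=J_{\max}$.

**Step 1: Find where the output is still moving.** Run (1) with all $m_i=1$, and call the trajectory $F_t$. For $j_0<j\le J_1$, record
$$\rho_{ij}=\frac{|F_{t_j}(x_i)-F_{t_{j-1}}(x_i)|}{\lambda2^{jd/2}}.$$
A score of at least one indicates a change too large to be noise.

**Step 2: Assign learning times.** Set
$$\tau_0(x)=\max_{(i,j):\,\rho_{ij}\ge1}\ t_j\,\rho_{ij}^{\nu/N}\Big(1+\frac{|x-x_i|}{4r_j}\Big)^{-\nu},\tag{2}$$
where an empty maximum is zero. Let $\tau$ be $\tau_0$ clipped to $[t_{J_0},t_{J_1}]$. A point is thus slow if the output near it moves late in training.

**Step 3: Upsample and restart.** Start with the cells of level $J_0$. Keep splitting any cell of level $\ell$ whose center has $\tau>t_\ell$. Give each example in a final cell of level $\ell$ the multiplicity $\lceil t_\ell/t_{J_0}\rceil$. Run (1) until time $t_{J_0}$.

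### Algorithm 2: duplicating to balance residuals

Partition $\mathbb T^d$ into dyadic *tiles* of side $\delta$, where $L^6\le n\delta^d<2^dL^6$. Let $D=\lceil\nu\rceil$. For a tile $I$, let $\pi_I(x)\in\mathbb R^q$ list a basis of the polynomials of degree at most $D$, orthonormal for the uniform probability measure on $I$. Note that $|\pi_I|\lesssim1$ on $I$.

**Step 1: Simplify the estimator.** Clip $\hat f$ to $[-1,1]$ and project it onto these polynomials on each tile. Round the coefficients to multiples of $1/n$. Call the result $g$.

**Step 2: Duplicate.** In each tile, choose $m_i\in\{1,2\}$ such that
$$\Big|\sum_{x_i\in I}m_i\big(y_i-g(x_i)\big)\pi_I(x_i)\Big|\le n^{-\nu/d}.\tag{3}$$
The tile is *balanced* if this is possible. Otherwise use $m_i=1$ there.

**Step 3: Train.** Run (1) until time $t_J$, where $J=\big\lfloor\frac{2\nu\log_2n}{d(2\nu+\alpha)}\big\rfloor$.

## 5 Conclusion

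For kernel gradient flow on the classes studied here, changing the multiplicities of the training examples removes the polynomial cost of simplicity bias. Held-out rules need polynomial multiplicities to do so. Rules that see the training labels need only a factor of two when $s\ge d/p$.

Our rules differ from the clustering rule of USEFUL, carry large logarithmic factors, and have not been tested experimentally. We do not treat feature learning, non-uniform inputs, or $s>\nu$. The best factor-two rate for $s<d/p$ remains open in general.

## A Formal Proofs

**Operators.** We write $P_n$ and $P$ for the empirical and population averages. Let $\mu=1/\kappa$, and let $A$ be the Fourier multiplier $\mu$. The complexified kernel Hilbert space $H$ has norm $\|g\|_H^2=\sum_\omega\mu(\omega)|\hat g(\omega)|^2$. For $\ell\ge0$, define
$$\|g\|_\ell^2=\|g\|^2+t_\ell^{-1}\|g\|_H^2\asymp\sum_\omega(1+2^{-\ell}|\omega|)^\nu|\hat g(\omega)|^2.$$
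Since $\nu>d$, Cauchy–Schwarz gives $\|g\|_\infty\lesssim2^{d\ell/2}\|g\|_\ell$.

Running (1) until time $t$ is the same as running it until time one with weights $w_i=tm_i$. Let $Z:H\to L^2(wP_n)$ be evaluation at the inputs, and let $T=Z^*Z$. The output is
$$S_wy=\Phi(T)Z^*y,\qquad\Phi(x)=(1-e^{-x})/x.$$

"W.h.p." means with probability at least $1-n^{-\gamma}$, for a constant $\gamma$ as large as we wish. In our upper bounds $\|S_wy\|\le n^{O(1)}\max_i|y_i|$, so the exceptional event contributes $O(1/n)$ to the risk.

**Decay.** Put $\langle x\rangle_j=1+2^j|x|$. A function $a$ has *size $b$ at scale $j$* on a set if $|\partial^\beta a|\le C_\beta b2^{-j|\beta|}$ there for all $\beta$. If this holds everywhere and $a$ is supported in $|\omega|\lesssim2^j$, Poisson summation and integration by parts give, for every $M$,
$$\Big|\sum_\omega a(\omega)e^{2\pi i\omega\cdot x}\Big|\le C_M\,b\,2^{jd}\langle x\rangle_j^{-M}.\tag{4}$$
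Each nonconstant $\psi\in\Psi_j$ has Fourier coefficients $2^{-jd/2}e^{-2\pi i\omega\cdot x_\psi}\eta(2^{-j}\omega)$. Here $x_\psi$ lies on the grid of mesh $2^{-j}$, and $\eta$ is one of $2^d-1$ smooth functions supported in a fixed annulus. Thus (4) applies to $\psi$ and to its images under multipliers.

**Coefficients.** Let $p_*=2d/(2s+d)$. The range in Definition 3.1 gives $d/N\le p_*\le p$. For $f\in\mathcal F^s_p$,
$$\sum_{\psi\in\Psi_j}|c_\psi|^{p_*}\lesssim1,\qquad\sum_{\psi\in\Psi_j}c_\psi^2\lesssim2^{-2s'j}.\tag{5}$$
The first bound is Jensen's inequality. For the second, $|c_\psi|\lesssim2^{-jd/2}$ gives $\sum c_\psi^2\le\max|c_\psi|^{2-p}\sum|c_\psi|^p\lesssim2^{-jsp}$. The other exponent in $s'$ comes from $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$.

**Graded weights.** Let $aQ$ be the concentric dilation of a cube $Q$ by $a$. Write $Q\sim Q'$ if $4Q$ and $4Q'$ intersect. Consider a partition into cells with levels in $[j_0,J_{\max}]$, such that the levels of $Q\sim Q'$ differ by at most two. A function $w$ is *graded* if, for some such partition, it is constant on every cell of level $\ell$, with value in $[t_\ell,2t_\ell]$. Each cell then has $O(1)$ neighbors.

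### A.1 Proof of Theorem 3.4

**The weights are graded.** The function $h=B\tau^{-1/\nu}$ is the minimum of the functions $\rho_{ij}^{-1/N}(r_j+|x-x_i|/4)$ over $\rho_{ij}\ge1$, clipped to $[r_{J_1},r_{J_0}]$. It is therefore $1/4$-Lipschitz.

A final cell $Q$ of side $r$ has $h\ge r$ at its center. Either $Q$ has level $J_0$, or $h<2r$ at the center of its parent. Hence $r/2\le h\le3r$ on $4Q$. It follows that $w=t_{J_0}m$ is graded and $w\asymp\tau$.

**The pilot scores.** Let $\Delta_j$ be the image of $f$ under the multiplier $\chi_j=e^{-t_{j-1}\kappa}-e^{-t_j\kappa}$. By Lemma B.5, w.h.p.,
$$\Big|\rho_{ij}-\frac{|\Delta_j(x_i)|}{\lambda2^{jd/2}}\Big|\le\frac12\qquad\text{for all }i,j.\tag{6}$$
On the set $1+|\omega|\asymp2^l$, the multiplier $\chi_j$ has size $b_{lj}$ at scale $l$, where
$$b_{lj}=2^{-2\nu(j-l)}\quad(l\le j),\qquad b_{lj}=2^{-\nu(l-j)}\quad(l>j).$$
Summing (4) over a smooth dyadic partition of the frequencies gives $\|\Delta_j\|_\infty\lesssim1$. Also, $1/\chi_j$ has size one at scale $j$ on $|\omega|\asymp2^j$.

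**The total upsampling is small.** For a dyadic cube $I$ of side $2^{-j}$, let $\rho_I=2\sup_I|\Delta_j|/(\lambda2^{jd/2})$. By (4), the level-$l$ wavelets of $f$ contribute to $\Delta_j(x)$ at most
$$Cb_{lj}2^{ld/2}\max_{\psi\in\Psi_l}|c_\psi|\langle x-x_\psi\rangle_l^{-M}.$$
Take the supremum on each $I$ and then the $\ell^{p_*}$ quasi-norm over $I$. By (5), for $Mp_*>d$ the result is
$$\lesssim b_{lj}2^{ld/2}\max\{1,2^{(j-l)d/p_*}\}.$$
This equals $2^{jd/2}2^{-(2\nu-s)(j-l)}$ for $l\le j$, and $2^{jd/2}2^{-(\nu-d/2)(l-j)}$ for $l>j$. Summing the $\min(p_*,1)$-th powers over $l$ gives $\sum_I\rho_I^{p_*}\lesssim\lambda^{-p_*}$.

If $x_i\in I$ and $\rho_{ij}\ge1$, then $\rho_{ij}\le\rho_I$ by (6), and so $\rho_{ij}^{d/N}\le\rho_I^{p_*}$. Replacing $x_i$ in (2) by the center of $I$ costs a constant factor. Since $\int2^{jd}(1+|x|/(4r_j))^{-d}dx\lesssim B^dL$, summing over $I$ and $j$ yields
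$$\int w^{d/\nu}\lesssim2^{dJ_0}+B^dL^2\lambda^{-p_*}.\tag{7}$$

**Every large coefficient is detected.** For $\psi\in\Psi_j$ with $j_0<j\le J_1$, let $G_\psi$ be the image of $\psi$ under $1/\chi_j$. Then $c_\psi=\int\Delta_jG_\psi$ and $|G_\psi(x)|\lesssim2^{jd/2}\langle x-x_\psi\rangle_j^{-M}$.

The functions $\Delta_jG_\psi$ and $|G_\psi|\langle\cdot-x_\psi\rangle_j^N$ have variance $O(1)$ and are bounded by $O(2^{jd/2})$. Bernstein's inequality on the pilot sample gives, w.h.p. for all such $\psi$,
$$|P_n[\Delta_jG_\psi]-c_\psi|\le\lambda,\qquad P_n\big[|G_\psi|\langle\cdot-x_\psi\rangle_j^N\big]\lesssim2^{-jd/2}.$$
Together with (6), this shows that for a constant $C_1$,
$$|c_\psi|\le C_1\lambda\Big(1+\max_i\rho_{ij}\langle x_i-x_\psi\rangle_j^{-N}\Big).$$
Call $\psi$ *large* if $|c_\psi|\ge2C_1\lambda$. In that case the maximum is at least $|c_\psi|/(2C_1\lambda)\ge1$, so the maximizing pair $(i,j)$ enters (2). Using $\langle x-x_i\rangle_j\le\langle x-x_\psi\rangle_j\langle x_i-x_\psi\rangle_j$, we obtain
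$$|c_\psi|2^{jN}\langle x-x_\psi\rangle_j^{-N}\lesssim\lambda\,\tau_0(x)^{N/\nu}\qquad\text{for all }x.\tag{8}$$

**The risk.** Let $g_0$ be the wavelet expansion of $f$ through level $j_0$. Let $g_1=\sum_{\psi\text{ large}}c_\psi\psi$ and $g=g_0+g_1$. The function $g$ is deterministic, and (5) gives
$$\mathbb EP_n|f-g|^2=\|f-g\|^2\lesssim L\lambda^{2-p_*}+2^{-2s'J_1}.\tag{9}$$

We next bound $\|Ag/w\|$. By (4), $|A\psi|\lesssim2^{jN}\langle\cdot-x_\psi\rangle_j^{-N-d-1}$. Hence (8) gives $|Ag_1|\lesssim L\lambda\tau_0^{N/\nu}$. Where $\tau_0\le t_{J_1}$, we have $\tau_0\lesssim w$, and so $|Ag_1/w|^2\lesssim L^2\lambda^2w^{d/\nu}$.

Elsewhere $w\asymp t_{J_1}$, and we use
$$\|Ag_1\|\lesssim\sum_{j\le J_1}t_j2^{-s'j}\lesssim Lt_{J_1}2^{-s'J_1}.$$
Finally, $\|Ag_0/w\|^2\lesssim B^{2\nu}2^{-2\nu J_0}\le B^{2\nu}2^{dJ_0}/n$, because $J_0\ge J_{\min}$.

Insert these bounds, (7) and (9) into Lemma B.4. Since $\lambda^{2-p_*}=\tilde O(n^{-2s/(2s+d)})$, the first claim follows. The default levels satisfy
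$$2^{dJ_{\min}}/n\lesssim n^{-2\nu/(2\nu+d)},\qquad2^{-2s'J_{\max}}=\tilde O(n^{-sp/d}).\tag{10}$$
Both terms are $\tilde O(n^{-2s/(2s+d)})$, since $s\le\nu$ and $p\ge p_*$. Lemma B.4 holds for all graded weights at once, so the proof applies whichever sample the pilot uses. ∎

### A.2 Proof of Theorem 3.5

Put $X=nk^{d/\nu}$ and $\varepsilon^2=X^{-2s'/(2s'+d)}$. Let $j$ be the integer nearest to $\log_2X/(2s'+d)$. Then $2^{-2s'j}\asymp2^{dj}/X\asymp\varepsilon^2$.

**Upper bound.** Run Algorithm 1 with the pilot on the independent sample. Let $J_1$ be $j$ clipped to $[J_{\min},J_{\max}]$, and let
$$J_0=\max\{J_{\min},\,J_1-\lfloor\nu^{-1}\log_2k\rfloor\}.$$
The multiplicities are at most $k$. Since $s'\le\nu$, we have $J_1\le j+O(1)$. Thus each of $2^{dJ_0}/n$ and $2^{-2s'J_1}$ is either $O(\varepsilon^2)$ or covered by (10). Theorem 3.4 gives the bound.

**Lower bound.** A held-out rule yields an estimator based on $2n$ examples, so the minimax bound supplies the first term. We may therefore assume $\varepsilon^2\ge n^{-2s/(2s+d)}$. This is automatic when $k=1$.

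We build $f\in\mathcal F^s_p$ from level-$j$ wavelets, using a small constant $c$. If $sp\ge d$, take one wavelet with coefficient $c2^{-j(s+d/2-d/p)}$. Otherwise take $\lfloor2^{j(d-sp)}\rfloor$ wavelets with coefficients $c2^{-jd/2}$. In both cases $\|f\|^2\asymp\varepsilon^2$.

With probability at least $1/2$, the inputs satisfy Lemma B.1(a) and $P_nf^2\le4\|f\|^2$. Condition on such inputs and on the choices made by the rule. Then $t\le w_i\le kt$, and the conditional risk is $\|S_wf-f\|^2+\mathbb E\|S_w\xi\|^2$. Fix a small constant $c'$.

*Case $kt\le c't_j$.* Lemma B.2(b) gives $\|S_wf\|_H^2\le4c't_j\|f\|^2$. Since $\mu\asymp t_j$ on the Fourier support of $f$, the part of $S_wf$ at those frequencies has norm at most $\|f\|/2$. So $\|S_wf-f\|\ge\|f\|/2$.

*Case $kt>c't_j$.* Let $\ell$ be the largest integer with $t_\ell\le c't_j/k$. Then $2^{d\ell}/n\asymp\varepsilon^2$. Since $n^{-2s/(2s+d)}\le\varepsilon^2\le n^{-2s'/(2s'+d)}$, we have $\ell\to\infty$ and $\ell\le J_{\max}$.

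Let $e_\omega(x)=e^{2\pi i\omega\cdot x}$. As $w_i\ge t_\ell$, Lemma B.2(a) gives $\|S_we_\omega-e_\omega\|\le1/2$ for $\gtrsim2^{d\ell}$ frequencies. For each of them, write the $\omega$-th Fourier coefficient of $S_wy$ as $\sum_ia_iy_i$. Then $|\sum_ia_ie_\omega(x_i)|\ge1/2$, so $\sum_i|a_i|^2\ge1/(4n)$. Parseval's identity gives $\mathbb E\|S_w\xi\|^2\gtrsim2^{d\ell}/n\asymp\varepsilon^2$.

Both cases allow the weights and the time to depend on $f$, which proves the last claim. ∎

### A.3 Proof of Theorem 3.6 and Corollary 3.7

Here $t=t_J$ and $w_i\in\{t,2t\}$. For large $n$ we have $J\le J_{\max}$ and $\delta\le2^{-J}$. We work on the events of Lemmas B.1 and B.6. In particular, $P_n(I)\lesssim\delta^d$ for every tile and $|y_i-g(x_i)|\lesssim L$.

Write $y=g+v+v'$ on the sample, where $v$ is the residual on balanced tiles and $v'$ is the residual on the other tiles.

**The function $g$.** Let $\bar f$ be the tilewise polynomial projection of $f$. For a function with frequencies $O(2^j)$, this projection has relative $L^2$ error $\lesssim\min\{1,(2^j\delta)^{D+1}\}$, by the higher-order Poincaré inequality. Summing over wavelet levels gives $\|f-\bar f\|^2\lesssim\delta^\alpha$.

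Also, $\|g-\bar f\|\le\|\hat f-f\|+O(1/n)$. Because $|\pi_I|\lesssim1$ and $P_n(I)\lesssim\delta^d$, we have $P_n|g-\bar f|^2\lesssim\|g-\bar f\|^2$.

Let $f_J$ be the expansion of $f$ through level $J$. Since $\alpha<\nu$,
$$\|f-f_J\|^2+\|f_J\|_H^2/t\lesssim2^{-\alpha J}.$$
Apply Lemma B.2 to the decomposition
$$S_wg-f=S_w(g-\bar f)+S_w(\bar f-f_J)+(S_wf_J-f_J)+(f_J-f).$$
The function $\bar f-f_J$ is deterministic, so $\mathbb EP_n|\bar f-f_J|^2=\|\bar f-f_J\|^2$. The contribution of $S_wg-f$ to the risk is therefore $\lesssim\mathbb E\|\hat f-f\|^2+2^{-\alpha J}$.

**Unbalanced tiles.** By Bessel's inequality, the rounded coefficient vectors of $g$ have norm at most two. Lemma B.6 then shows that the average of $(f-g)^2$ exceeds $c_0$ on every unbalanced tile. These tiles have total volume $\lesssim\|f-g\|^2$. By Lemma B.2(b),
$$\|S_wv'\|^2\lesssim P_n|v'|^2\lesssim L^2\|f-g\|^2\lesssim L^2\big(\|\hat f-f\|^2+2^{-\alpha J}\big).$$

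**Balanced tiles.** Let $b=Z^*v=\frac tn\sum_im_iv_iK(\cdot-x_i)$. With $G(x)=(\Phi(x)-1)/x$,
$$S_wv=\Phi(T)b=b+G(T)Z^*Zb.$$
Since $|G(x)|\le\min(1,1/x)$, Lemma B.2(b) gives $\|S_wv\|\lesssim\|b\|_\infty$.

Decompose $K=\sum_{j\ge0}K_j$ dyadically in frequency. By (4), $|\partial^\beta K_j(x)|\lesssim2^{j(d-\nu+|\beta|)}\langle x\rangle_j^{-d-1}$.

If $2^j\delta\le1$, replace $K_j(x-\cdot)$ on each tile by its Taylor polynomial of degree $D$. Condition (3) controls the polynomial. A tile with center $x_I$ thus contributes to $b(x)$ at most
$$Ct\Big(L\delta^d(2^j\delta)^{D+1}+n^{-1-\nu/d}\Big)2^{j(d-\nu)}\langle x-x_I\rangle_j^{-d-1}.$$
The sum over tiles is $\lesssim t2^{-j\nu}\big(L(2^j\delta)^{D+1}+n^{-\nu/d}\big)$.

If $2^j\delta>1$, taking absolute values bounds the sum over tiles by $CtL\delta^d2^{j(d-\nu)}$.

Since $d<\nu<D+1$, summing over $j$ gives $\|b\|_\infty\lesssim Lt\delta^\nu$. By the choice of $J$,
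$$\|S_wv\|^2=\tilde O(2^{2\nu J}n^{-2\nu/d})=\tilde O(2^{-\alpha J}).$$
Adding the three contributions proves the theorem.

For the corollary, (5) allows $\alpha=\min(sp,d)$. If $\alpha=d$, the remainder is $n^{-2\nu/(2\nu+d)}\le n^{-2s/(2s+d)}$. If $sp<d$, then $\alpha=2s'$ and ordinary training has exponent $\alpha/(\alpha+d)$. This is smaller than $2\nu\alpha/(d(2\nu+\alpha))$ because $2\nu>d$, and smaller than $2s/(2s+d)$ because $p<2$. ∎

### A.4 Proof of Proposition 3.3

Two encoded inputs at displacement $x$ have inner product $\Sigma_0=(1+\sum_a\cos2\pi x^{(a)})/(d+1)$. This lies in $(-1,1)$ for $x\ne0$. Put
$$a_0(\cos\vartheta)=1-\vartheta/\pi,\qquad a_1(\cos\vartheta)=\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big)/\pi.$$
With $h$ hidden layers the kernel is $K=\Theta_h$, where [20, 21]
$$\Theta_0=\Sigma_0,\qquad\Sigma_h=a_1(\Sigma_{h-1}),\qquad\Theta_h=\Theta_{h-1}a_0(\Sigma_{h-1})+\Sigma_h.$$
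Hence $K$ is smooth away from zero.

Write $\Sigma_h=\cos\vartheta_h$. The function $1-a_1(\cos\vartheta)=\vartheta^2/2+O(\vartheta^3)$ extends analytically from $\vartheta\ge0$. So $\vartheta_h$ is analytic in $\vartheta_{h-1}$ near zero, with slope one. By the recursion, $K$ is analytic in $\vartheta_0$, with slope $-\sum_{l=1}^hl/\pi<0$.

Moreover, $\vartheta_0^2=c|x|_2^2+O(|x|^4)$ is smooth, with $c>0$. Near zero, therefore,
$$K(x)=\text{const}+c'e^{-|x|_2}+E(x),\qquad c'>0,\quad|\partial^\beta E(x)|\lesssim|x|^{2-|\beta|}.$$
Thus $K$ is the periodization of $c'e^{-|x|_2}$, plus a cut-off copy of $E$, plus a smooth periodic function. We take these in turn.

- The Fourier transform of $e^{-|x|_2}$ is a positive multiple of $(1+4\pi^2|\omega|_2^2)^{-(d+1)/2}$.
- The smooth piece of $E$ at $|x|\asymp2^{-l}$ has a transform whose $\beta$-th derivative is $\lesssim2^{-l(d+2+|\beta|)}(1+2^{-l}|\omega|)^{-M}$. These bounds sum to $O((1+|\omega|)^{-d-2-|\beta|})$.
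- The coefficients of a smooth periodic function extend to a Schwartz function.

This proves the derivative bounds, and the lower bound for large $\omega$.

Finally, $a_0$ and $a_1$ have nonnegative Taylor coefficients. For $a_1$, infinitely many are positive, including the linear one. So $K$ is a nonnegative combination of powers $\Sigma_0^l$, with infinitely many positive terms. The Fourier coefficients of $\Sigma_0^l$ are nonnegative, and they are positive for $|\omega|_1\le l$. Hence $\kappa>0$ on $\mathbb Z^d$. We can modify its extension between lattice points on a compact set to make it positive everywhere, and then symmetrize it. ∎

## B Auxiliary Lemmas

We use two forms of Bernstein's inequality for i.i.d. variables $X$.

- If $X$ is a positive semidefinite matrix of dimension $d'$ with $\|X\|_{\rm op}\le b$ and $\mathbb EX\preceq\mathrm{Id}$, then $\|(P_n-P)X\|_{\rm op}\le1/4$ except with probability $2d'e^{-cn/b}$ [24].
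- If $X$ is Hilbert-valued and $\mathbb E|X|^a\le a!\,\sigma^2b^{a-2}/2$ for all integers $a\ge2$, then w.h.p. $|(P_n-P)X|\lesssim\sigma\sqrt{L/n}+bL/n$ [25].

**Lemma B.1 (Sampling).** *W.h.p., $\max_i|y_i|\le L$ and the following hold.*

*(a) For $0\le\ell\le J_{\max}$ and all $g\in H$, we have $P_n|g|^2+t_\ell^{-1}\|g\|_H^2\asymp\|g\|_\ell^2$.*

*(b) Fix polynomially many functions $v$ with $\|v\|_\infty\le V$, where $V\ge1$. For each of them, every cell $Q$ of level $\ell\in[j_0,J_{\max}]$, and all $\varphi\in H$,*
$$\big|(P_n-P)[\mathbf 1_Q(y-v)\bar\varphi]\big|\lesssim V\sqrt{B^dL/n}\,\|\varphi\|_\ell.$$

*Proof.* The bound on the labels is a Gaussian tail bound. Let $\zeta_x$ represent evaluation at $x$ for the norm $\|\cdot\|_\ell$. Then $\|\zeta_x\|_\ell^2\lesssim2^{d\ell}\le n/L^2$ and $\mathbb E\zeta_x\zeta_x^*\preceq\mathrm{Id}$.

Discarding frequencies above a large power of $n$ changes $\zeta_x\zeta_x^*$ by $o(1)$ in operator norm. The matrix inequality then gives $|(P_n-P)|g|^2|\le\|g\|_\ell^2/2$, which implies (a).

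For (b), apply the Hilbert-space inequality to $\mathbf 1_Q(y-v)\zeta_x$. We can take $\sigma^2\asymp V^2|Q|2^{d\ell}=V^2B^d$ and $b\asymp V2^{d\ell/2}$. Finish with a union bound. ∎

**Lemma B.2 (Stability).** *Suppose Lemma B.1(a) holds and $w_i\ge t_\ell$ for all $i$, where $0\le\ell\le J_{\max}$.*

*(a) For $g\in H$, we have $\|S_wg-g\|^2\lesssim\|g\|_H^2/t_\ell$.*

*(b) If $|G(x)|\le\min(1,1/x)$, as is true of $\Phi$, then $e=G(T)Z^*v$ satisfies $\|e\|^2\lesssim P_n[w|v|^2]/t_\ell$. Moreover, $\|e\|_H^2\le P_n[w|v|^2]$ for arbitrary positive weights.*

*Proof.* In (a), the error is $e=-\exp(-T)g$. The spectral theorem bounds both $\|e\|_H^2$ and $P_n[w|e|^2]=\langle Te,e\rangle_H$ by $\|g\|_H^2$. In (b), it bounds both by $P_n[w|v|^2]$, since $xG(x)^2\le1$ and $x^2G(x)^2\le1$. Apply Lemma B.1(a). ∎

For weights of very different sizes, the global bound in (b) loses their ratio. The next lemma avoids this loss by working cell by cell.

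Let $\Gamma$ consist of the arc $\{|z|=1,\ |\arg z|\le3\pi/4\}$ and the two rays $\{|z|\ge1,\ \arg z=\pm3\pi/4\}$, oriented upward. For $z\in\Gamma$ and $X,Y\ge0$,
$$|X+zY|\gtrsim X+Y.\tag{11}$$

**Lemma B.3 (Localization).** *Suppose Lemma B.1(a) holds. Let $w$ be graded, and let $z\in\Gamma$ with $|z|\le L^2$. Suppose $e\in H$ satisfies*
$$P_n[we\bar\varphi]+z\langle e,\varphi\rangle_H=\Lambda(\varphi)\qquad\text{for all }\varphi\in H.$$
*For a cell $Q$ of level $\ell$ in the partition, let $\Lambda_Q$ be the supremum of $|\Lambda(\varphi)|/t_\ell$ over $\varphi$ supported in $2Q$ with $\|\varphi\|_\ell\le1$. Then*
$$\|e\|^2\lesssim\sum_Q\Lambda_Q^2.$$
*If all cells have level $\ell$, then also $\|e\|_\infty\lesssim2^{d\ell/2}\max_Q\Lambda_Q$.*

*Proof.* Fix $Q$ with level $\ell$, side $r=B2^{-\ell}$ and center $x_Q$. Rescale two fixed smooth bumps with values in $[0,1]$. The bump $\theta=\theta_Q$ equals one on $Q$ and is supported in $2Q$. The bump $\tilde\theta$ equals one on $3Q$ and is supported in $4Q$. Define
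$$E_Q=\|\theta_Qe\|_\ell,\qquad M_Q=\int r^{-d}(1+|x-x_Q|/r)^{-d-\nu}|e(x)|\,dx.$$

*Cutoff estimates.* Let $\chi$ be real and supported in $4Q$, with $|\partial^\beta\chi|\lesssim r^{-|\beta|}$. Then $\sum_\omega|\hat\chi(\omega)|(1+r|\omega|)^M\lesssim1$ for every $M$. Put $a(\omega)=1+2^{-\ell}|\omega|$, so that $a(\omega)\le a(\omega')a(\omega-\omega')$. The mean value theorem gives
$$t_\ell^{-1}|\mu(\omega)-\mu(\omega')|\lesssim2^{-\ell}|\omega-\omega'|\big(a(\omega)a(\omega')a(\omega-\omega')\big)^{\nu/2}.$$
Young's convolution inequality now yields, for $g,g'\in H$,
$$\|\chi g\|_\ell\lesssim\|g\|_\ell,\qquad t_\ell^{-1}\big|\langle g,\chi g'\rangle_H-\langle\chi g,g'\rangle_H\big|\lesssim B^{-1}\|g\|_\ell\|g'\|_\ell.\tag{12}$$
With $\chi=\tilde\theta/\sum_{Q'}\theta_{Q'}$, we have $\tilde\theta e=\sum_{Q'\sim Q}\chi\theta_{Q'}e$. Neighboring levels have equivalent norms, so $\|\tilde\theta e\|_\ell\lesssim\sum_{Q'\sim Q}E_{Q'}$.

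*Far field.* Apply (4) to the dyadic pieces of $\mu$ and sum. This bounds the kernel of $A$ off the diagonal by $C|x-x'|^{-d-\nu}$. The supports of $(1-\tilde\theta)e$ and $\theta^2e$ are at least $r/2$ apart. Therefore
$$t_\ell^{-1}\big|\langle(1-\tilde\theta)e,\theta^2e\rangle_H\big|\lesssim t_\ell^{-1}r^{-\nu}M_Q\int|\theta^2e|\lesssim B^{-\nu}|Q|^{1/2}M_QE_Q.\tag{13}$$

*Local energy.* Test the equation with $\varphi=\theta^2e$ and divide by $t_\ell$. By (13), and by (12) with $\chi=\theta$, $g=\tilde\theta e$ and $g'=\theta e$, the main term on the left is $X+zY$, where
$$X=t_\ell^{-1}P_n[w|\theta e|^2],\qquad Y=t_\ell^{-1}\|\theta e\|_H^2.$$
Since $w\asymp t_\ell$ on $2Q$, Lemma B.1(a) and (11) give $|X+zY|\gtrsim E_Q^2$. The right side is at most $C\Lambda_QE_Q$ in modulus. As $|z|/B\le1/L$, we conclude that
$$E_Q\lesssim\Lambda_Q+\frac1L\Big(\sum_{Q'\sim Q}E_{Q'}+|Q|^{1/2}M_Q\Big).\tag{14}$$

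*Summation.* At every point of $Q$, the quantity $M_Q$ is at most a constant times the Hardy–Littlewood maximal function of $e$. Hence
$$\sum_Q|Q|M_Q^2\lesssim\|e\|^2\le\sum_QE_Q^2.$$
Square (14), sum over $Q$, and absorb the terms carrying $1/L$. This proves the first claim.

If all levels are equal, splitting the integral over cells gives $|Q|^{1/2}M_Q\lesssim\max_{Q'}E_{Q'}$. Take the maximum in (14), absorb again, and use $\|\theta_Qe\|_\infty\lesssim2^{d\ell/2}E_Q$. ∎

To apply this lemma to gradient flow, set $u_z=(z+T)^{-1}Z^*y$. Equivalently,
$$P_n[w(u_z-y)\bar\varphi]+z\langle u_z,\varphi\rangle_H=0\qquad(\varphi\in H).\tag{15}$$
The residue theorem gives
$$S_wy=\frac1{2\pi i}\int_\Gamma\frac{\exp(z)}z\,u_z\,dz,\qquad1=\frac1{2\pi i}\int_\Gamma\frac{\exp(z)}z\,dz.\tag{16}$$
For graded $w$ and $\max_i|y_i|\le L$, inequality (11) gives $\|u_z\|_\infty\lesssim\|u_z\|_H\le n^{O(1)}$. The part of (16) with $|z|>L^2$ is therefore smaller than any inverse power of $n$.

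**Lemma B.4 (Oracle inequality).** *W.h.p., simultaneously for all graded $w$ and all trigonometric polynomials $g$,*
$$\|S_wy-f\|^2\lesssim\|f-g\|^2+P_n|f-g|^2+\|Ag/w\|^2+\lambda^2\int w^{d/\nu}.$$

*Proof.* By (15), $e=u_z-g$ satisfies the equation of Lemma B.3 with
$$\Lambda(\varphi)=P_n[w\xi\bar\varphi]+P_n[w(f-g)\bar\varphi]-z\int(Ag)\bar\varphi.$$
Split the first term over the cells meeting $2Q$. The weight is constant on each, so Lemma B.1(b) applies with $v=f$. For the other terms, use Cauchy–Schwarz and Lemma B.1(a). This gives
$$\Lambda_Q^2\lesssim\frac{B^dL}n+P_n[\mathbf 1_{2Q}|f-g|^2]+|z|^2\int_{2Q}|Ag/w|^2.$$
The cubes $2Q$ have bounded overlap, and the number of cells is $\asymp B^{-d}\int w^{d/\nu}$. Lemma B.3 thus bounds $\|u_z-f\|^2$ by $C|z|^2$ times the claimed right side. Integrate using (16). ∎

**Lemma B.5 (The pilot run).** *Let $F_t^\circ$ be the image of $f$ under the multiplier $1-e^{-t\kappa}$. W.h.p., for all $j_0\le j\le J_{\max}$,*
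$$\|F_{t_j}-F_{t_j}^\circ\|_\infty\lesssim\lambda2^{jd/2}/\sqrt L.$$

*Proof.* Take $w\equiv t=t_j$, with all cells at level $j$. Let $v_z$ be the image of $f$ under $t\kappa/(z+t\kappa)$. Substituting $v_z$ for $u_z$ in (16) gives $F_t^\circ$.

On $1+|\omega|\asymp2^l$, this multiplier has size $\min(1,t2^{-\nu l})$ at scale $l$, uniformly in $z\in\Gamma$. So (4) gives $\|v_z\|_\infty\lesssim L$.

We have $z\langle v_z,\varphi\rangle_H=tP[(y-v_z)\bar\varphi]$. By (15), $e=u_z-v_z$ satisfies the equation of Lemma B.3 with
$$\Lambda(\varphi)=t(P_n-P)[(y-v_z)\bar\varphi].$$
Since $\|\partial_zv_z\|_\infty\lesssim t\sum_\omega\kappa(\omega)\le n^{O(1)}$, it suffices to apply Lemma B.1(b) on a net of polynomial size in $\{z\in\Gamma:|z|\le L^2\}$. This gives $\Lambda_Q\lesssim L\sqrt{B^dL/n}=\lambda/\sqrt L$. The second part of Lemma B.3 and (16) finish the proof. ∎

**Lemma B.6 (Balancing).** *There is a constant $c_0>0$ such that the following holds w.h.p. Every tile $I$ contains $\asymp L^6$ inputs. Moreover, (3) has a solution with $m_i\in\{1,2\}$ for every $g=\langle b,\pi_I\rangle$ such that $b\in n^{-1}\mathbb Z^q$, $|b|\le2$, and the average of $(f-g)^2$ on $I$ is at most $c_0$.*

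*Proof.* The count is a Chernoff bound. There are polynomially many pairs $(I,b)$, so it suffices to treat one pair with failure probability $e^{-cL^2}$.

Condition on which indices fall in $I$. The vectors $V_i=(y_i-g(x_i))\pi_I(x_i)$ are i.i.d. and sub-Gaussian. Except with the allowed probability, all have norm $O(L)$. Reserve $q\lceil L^2\rceil^2$ of them.

*Coarse correction.* Let $\mathcal Z$ be the convex set of sums $\sum m_iV_i$ over the unreserved vectors, with real $m_i\in[1,2]$. Its support function in a unit direction $a$ is
$$\tfrac12\sum_i\big(3\langle a,V_i\rangle+|\langle a,V_i\rangle|\big).$$
We have $\mathbb E|\langle a,V\rangle|\ge\mathbb E|\xi|\cdot\mathbb E|\langle a,\pi_I\rangle|\ge c_1>0$, while $|\mathbb E\langle a,V\rangle|\le\sqrt{c_0}$. Choose $\sqrt{c_0}=c_1/6$.

Each summand is $O(|V_i|)$-Lipschitz in $a$. Sub-Gaussian concentration, applied to $\sum_i|V_i|$ and to a net of directions of constant size, shows that the support function is $\gtrsim L^6$ in every direction. Thus $\mathcal Z$ contains a ball of radius $cL^6$ about zero.

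The sum of the reserved vectors has norm $O(L^5)$, so its negative lies in $\mathcal Z$. Choose a vertex of the polytope of weights representing this point. It has at most $q$ coordinates outside $\{1,2\}$. Round them, and give each reserved vector multiplicity one. The total sum now has norm $O(L)$.

*Fine correction.* We cancel this sum by duplicating some reserved vectors, following [15]. Add the reserved vectors in groups of $q$. A group sum has the form $U=\Pi(\xi+a')$. Here $\xi$ is standard Gaussian in $\mathbb R^q$, and both $a'$ and $\Pi$ are bounded functions of the inputs.

The columns of $\Pi$ are values of $\pi_I$. This matrix is almost surely invertible, and its law does not depend on $n$. With constant probability its inverse is bounded by a constant. Hence $U$ has density at least $c$ on $[-2,2]^q$.

Let $\epsilon=n^{-1-\nu/d}$, $\mathcal C=[-1,1]^q$ and $\mathcal A_0=[-\epsilon,\epsilon]^q$. For independent group sums $U_l$, define
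$$\mathcal A_l=\mathcal C\cap\big(\mathcal A_{l-1}\cup(\mathcal A_{l-1}+U_l)\big).$$
Every point of $\mathcal A_l$ is within $\epsilon$ of a subset sum, in the sup norm.

If $\mathcal A_{l-1}$ has relative volume $v$ in $\mathcal C$, the increase in relative volume is at most $\min(v,1-v)$. By Fubini's theorem and the density bound, its conditional mean is at least $cv(1-v)$. So with conditional probability at least $c'$, the increase is at least $c'\min(v,1-v)$.

After $O(L)$ such steps, the relative volume exceeds $1-(\epsilon/2)^q$. Every point of $\mathcal C$ is then within $2\epsilon$ of a subset sum. This happens within $\lceil L^2\rceil$ steps, except with probability $e^{-cL^2}$.

Use $\lceil L^2\rceil$ disjoint copies of this construction and add them. Every point of $[-L^2,L^2]^q$ is then within $O(L^2\epsilon)=o(n^{-\nu/d})$ of a subset sum of the reserved vectors. Apply this to the negative of the sum left by the coarse correction, and give that subset multiplicity two. This proves (3). ∎
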